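# A GRADIENT INEQUALITY FOR SUMS OF ROOTS OF QUADRATIC AND NONNEGATIVE CUBIC FORMS

Claude

*Autonomous unpublished manuscript*

## I. Introduction

The principal result of Eisenberg's report [5, Theorem 3] is the following extension of the Minkowski–Farkas lemma.

**THEOREM 1** (Eisenberg)

*Assumption:* $C$ is a real symmetric matrix, not necessarily semi-definite, $K=\{x\in R^n \mid Ax\le 0\}$, and $(u\cdot x)^2\le x^TCx$ for all $x\in K$ with $u\cdot x\ge0$.

*Conclusion:* There are $z\in K$ and $\pi\ge0$ with $u=Cz+A^T\pi$ and $z^TCz\le1$.

The report closes by asking for an extension to sums of square roots of positive semi-definite forms, and Sinha [14] gave one. We shall prove the theorem for sums of square roots of arbitrary quadratic forms. Cube roots of suitably nonnegative cubic forms may be added, and the inequality need only hold on a closed convex subcone of $K$.

Write $t_+=\max(t,0)$, and let $X^*=\{w\mid w\cdot x\ge0 \text{ for all } x\in X\}$ be the dual of a cone $X$. To a form (homogeneous polynomial) $p$ of degree $d\ge2$ we attach
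$$g(x)=\big(p(x)_+\big)^{1/d},\qquad Dp(z)=\tfrac1d\,\nabla p(z).$$
Thus $Dp(z)=Cz$ when $p(x)=x^TCx$. For several forms $p_k$ we write $d_k$ and $g_k$.

**THEOREM 2**

*Assumption:*

(i) $K\subset R^n$ is a polyhedral cone, $X\subset K$ is a closed convex cone, and $u\in R^n$.

(ii) Each of $p_1,\dots,p_r$ is either a quadratic form of any signature, or a cubic form which is nonnegative on $K_u=\{x\in K\mid u\cdot x\ge0\}$.

(iii) $u\cdot x\le g_1(x)+\dots+g_r(x)$ for all $x\in X$.

*Conclusion:* There are $z_1,\dots,z_r\in K$ such that
$$p_k(z_k)\le1\quad(k=1,\dots,r),\qquad \sum_{k}Dp_k(z_k)-u\in X^*.\tag{1}$$
Moreover, we may take $|z_k|\le\rho_k$. The constant $\rho_k$ depends only on $p_k$ and $K$ if $p_k$ is quadratic or is nonnegative on all of $K$. Otherwise it depends only on $p_k$ and $K_u$.

No constraint qualification is needed. To turn (1) into an equation with multipliers we use the Minkowski–Farkas lemma in the following form.

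**Lemma 1:** If $K=\{x\mid Ax\le0\}$, then $K^*=\{-A^T\pi\mid \pi\ge0\}$.

When $X=K$, the second relation in (1) therefore reads
$$u=\sum_k Dp_k(z_k)+A^T\pi,\qquad \pi\ge0. \tag{2}$$
Theorem 1 is the case of one quadratic form and $X=K$. We show in Section IV that Theorem 2 fails in every degree $d\ge4$, and for every non-polyhedral closed convex cone $K$.

The closest earlier results are of three kinds.

- *Convex functions.* Eisenberg [4] treats one semi-definite form, Sinha [14] a sum of them, and Mond and Schechter [13] an $\ell_p$ norm; see also Charnes and Kortanek [3]. If the condition $z_k\in K$ were dropped, the quadratic case of Theorem 2 would reduce to the convex case, by passing to the positive semi-definite part of each matrix. Keeping $z_k$ in $K$, as Theorem 1 does, is the difficulty.
- *One nonconvex form.* Theorem 1 rests on the attainment theorem of Frank and Wolfe [6]; see [11] for a recent extension of the latter. Andronov, Belousov and Shironin [1] proved attainment for cubics on polyhedra. Their theorem gives (1) for one cubic form and $X=K$: minimize the form on $\{x\in K\mid u\cdot x=1\}$ and rescale the minimizer.
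- *Differences of sublinear functions.* Farkas lemmas for these are known [10]. They are expressed by inclusions between convex sets, rather than by gradients at feasible points.

We know of no earlier result giving (1) for sums of indefinite quadratic forms, or for sums of nonconvex cubic forms. Our proof uses no attainment theorem. It constructs a bounded continuous substitute for the gradient of each $g_k$ and then applies Brouwer's fixed point theorem.

## II. Discussion of the Homogeneous Problem

Suppose first that equality holds in (iii) at a point $x_0\in X$ where every $p_k$ is positive. Then $x_0$ minimizes $\sum g_k(x)-u\cdot x$ on $X$, and this function is differentiable at $x_0$. Since
$$\nabla g_k(x)=Dp_k\big(x/g_k(x)\big)\qquad\text{when } p_k(x)>0,$$
the points $z_k=x_0/g_k(x_0)$ satisfy (1).

In general there is no such $x_0$. One may try to smooth the problem and pass to a limit, but the points $x/g_k(x)$ can go to infinity. Worse, the set of $u$ for which (1) is solvable need not be closed. To see this, take $X=K=R^4_+$ with coordinates $(a,b,t,y)$, and
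$$p_1=y^2-2at,\qquad p_2=2bt .$$
For $\varepsilon>0$, the points $z_1=(2/\varepsilon,0,\varepsilon,2)$ and $z_2=(0,2/\varepsilon,0,0)$ solve (1) with $u=(-\varepsilon,0,0,2)$. For $u=(0,0,0,2)$, however, (1) forces $t=0$ and $y\ge2$ at $z_1$, so that $p_1(z_1)\ge4$. The approximating points must therefore be chosen with care.

All we shall need from the gradient is continuity and one half of Euler's identity, namely $x\cdot\nabla g(x)\ge g(x)$. This suggests a definition. A form $p$ is **tame** on a polyhedral cone $L$ if there is a bounded continuous map
$$\zeta: S\to L,\qquad S=\{x\in L\mid p(x)=1\},$$
such that
$$p(\zeta(x))\le1,\qquad x\cdot Dp(\zeta(x))\ge1\qquad\text{for all }x\in S. \tag{3}$$
The identity map satisfies (3), but it is usually unbounded. The next two lemmas are the core of the paper; they are proved in Appendices A and B.

**Lemma 2:** Every quadratic form is tame on every polyhedral cone.

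**Lemma 3:** A cubic form which is nonnegative on a polyhedral cone is tame on that cone.

Tame forms can be combined in more general ways than by addition.

**THEOREM 3**

*Assumption:*

(i) $X\subset R^n$ is a closed convex cone, $u\in R^n$, and $X_u=\{x\in X\mid u\cdot x\ge0\}$.

(ii) For $k=1,\dots,r$, the form $p_k$ is tame on a polyhedral cone $L_k\supset X_u$, with a map $\zeta_k$ whose norm is at most $\rho_k$, where $\rho_k\geq 0$.

(iii) $\Lambda\subset R^n\times R^r_+$ is compact and convex and contains the origin, and
$$u\cdot x\le f(x):=\max_{(v,\lambda)\in\Lambda}\Big(v\cdot x+\sum_k\lambda_kg_k(x)\Big)\qquad\text{for all }x\in X.$$

*Conclusion:* There are $(v,\lambda)\in\Lambda$ and $z_k\in L_k$, with $|z_k|\le\rho_k$ and $p_k(z_k)\le1$, such that
$$v+\sum_k\lambda_kDp_k(z_k)-u\in X^*.$$

Appendix C contains the proof.

**Proof of Theorem 2:** Put $L_k=K$ if $p_k$ is quadratic or is nonnegative on $K$, and $L_k=K_u$ otherwise. By Lemmas 2 and 3, $p_k$ is tame on $L_k$. Apply Theorem 3 with $\Lambda=\{0\}\times[0,1]^r$, and replace each $z_k$ by $\lambda_k^{1/(d_k-1)}z_k$. This absorbs the factor $\lambda_k$ and preserves the conditions $z_k\in K$, $|z_k|\le\rho_k$ and $p_k(z_k)\le1$. Q.E.D.

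## III. A Nonhomogeneous Problem

Let $Q=\{x\mid Ax\le b\}$ be nonempty, and let $q_k$ be a polynomial of degree at most $d_k$, where $d_k\in\{2,3\}$. Introduce the forms and the cone
$$p_k(x,\eta)=\eta^{d_k}q_k(x/\eta),\qquad K=\{(x,\eta)\mid Ax\le\eta b,\ \eta\ge0\}.$$

**THEOREM 4**

*Assumption:* $q_k\ge0$ on $Q$ whenever $d_k=3$, and
$$a\cdot x+\sum_k\big(q_k(x)_+\big)^{1/d_k}\ge M\qquad\text{for all }x\in Q.$$

*Conclusion:* There are $\pi\ge0$ and $(z_k,\eta_k)\in K$, with $p_k(z_k,\eta_k)\le1$, such that the vectors $(w_k,\omega_k)=Dp_k(z_k,\eta_k)$ satisfy
$$a+\sum_kw_k+A^T\pi=0,\qquad M+b\cdot\pi\le\sum_k\omega_k. \tag{4}$$
The points $(z_k,\eta_k)$ may be taken in a bounded set independent of $a$ and $M$.

**Proof:** Fix $x_0\in Q$. Each $(x,\eta)\in K$ is the limit of the points $(x,\eta)+\delta(x_0,1)\in K$ as $\delta\downarrow0$, and these points have positive last coordinate. By homogeneity and continuity, the cubic $p_k$ are nonnegative on $K$, and
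$$\eta M-a\cdot x\le\sum_k g_k(x,\eta)\qquad\text{on }K.$$
Apply Theorem 2 with $X=K$ and $u=(-a,M)$. By (2) there are $\pi\ge0$ and $\sigma\ge0$ with
$$(-a,M)=\sum_k(w_k,\omega_k)+(A^T\pi,\,-b\cdot\pi-\sigma).$$
This gives (4). Q.E.D.

If $q_k$ is a form of degree $d_k$, then $\omega_k=0$. For one positive semi-definite form, (4) is the system in Theorem 4 of [5].

## IV. Limits of the Result

**THEOREM 5**

(a) For each $d\ge4$ there are a polyhedral cone $K\subset R^3$, a vector $u$, and a form $p$ of degree $d$, with $p(x)\ge(u\cdot x)^d\ge0$ on $K$, such that no $z\in K$ satisfies $Dp(z)-u\in K^*$.

(b) For each non-polyhedral closed convex cone $K\subset R^n$ there are a positive semi-definite $C$ and a vector $u$, with $u\cdot x\le(x^TCx)^{1/2}$ on $R^n$, such that no $z\in K$ satisfies both $z^TCz\le1$ and $Cz-u\in K^*$.

**Proof:** (a) We adapt the familiar quartic without a minimum [6]. In coordinates $(s,y,t)$, and with $m=d-4$, put
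$$K=\{y\ge2t\ge0\},\qquad u=(0,0,1),\qquad p=t^d+y^m(sy-t^2)^2+s^2t^{d-2}.$$
Clearly $p\ge t^d$ on $K$. Suppose that $z=(s,y,t)\in K$ and $Dp(z)-u\in K^*$. Since $K$ contains $(\pm1,0,0)$ and $(0,1,0)$, we have $\partial_sp(z)=0$ and $\partial_yp(z)\ge0$.

If $t>0$, rescale so that $t=1$ and $y\ge2$; this preserves both conditions. The first condition gives $s=y^{m+1}/(y^{m+2}+1)$, and then
$$\partial_yp=-\frac{y^{m-1}(2y^{m+2}-m)}{(y^{m+2}+1)^2}<0,$$
a contradiction.

If $t=0$, note that $p=s^2y^{m+2}+O(t^2)$. The first condition gives $sy=0$, whence $\nabla p(z)=0$. But $-u\notin K^*$, because $(0,2,1)\in K$.

(b) Mirkil [12] proved that a closed convex cone in $R^n$ is polyhedral if all its two-dimensional projections are closed. Hence there are a linear map $T:R^n\to R^2$ and a unit vector $e$ which lies in the closure of $T(K)$ but not in $T(K)$. Put $C=T^TT$ and $u=T^Te$, so that $u\cdot x\le|Tx|=(x^TCx)^{1/2}$.

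If $z$ were as stated, then $(Tz-e)\cdot Tx\ge0$ for all $x\in K$. Letting $Tx\to e$ gives $Tz\cdot e\ge1$. As $|Tz|\le1$, this forces $Tz=e$, a contradiction. Q.E.D.

## V. Concluding Remarks

A. If all the $p_k$ are positive semi-definite quadratic forms, then (1) implies assumption (iii) of Theorem 2, by the Cauchy–Schwarz inequality. We thus recover the equivalences of [4] and [14]. For nonconvex forms we assert only one implication, as does Theorem 1.

B. Other choices of $\Lambda$ in Theorem 3 allow the sum of the $g_k$ to be replaced by their maximum, or by any $\ell_q$ norm of $(g_1,\dots,g_r)$. Taking $\Lambda=H\times[0,1]^r$, with $H$ compact, convex and containing $0$, adds to the sum an arbitrary finite nonnegative sublinear function.

C. The cone $X$ may be given by infinitely many linear inequalities, or by a matrix inequality. Theorem 5(b) shows that the $z_k$ cannot then always be found in $X$. Under assumption (ii), Theorem 2 finds them in any prescribed polyhedral cone $K\supset X$.

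D. When $r=1$ and $X=K$, the sign condition on a cubic form follows from (iii), except when $u\cdot x\le0$ on $K$, in which case $z=0$ solves (1). We do not know whether the sign condition can be omitted in general.

## APPENDIX A
### Proof of Lemma 2

Let $B$ be the symmetric bilinear form with $B(x,x)=p(x)$, so that $x\cdot Dp(z)=B(x,z)$. Let $v_1,\dots,v_N$ generate the cone $L$. Choose $c\ge1$ with $B(v_i,v_j)\le c^2$ for all $i,j$, and consider the polyhedron
$$\Omega=\{x\in L\mid B(x,v_j)\le c+1\text{ for all }j\}.$$
It contains $0$. Hence $\Omega=Y+\operatorname{cone}(e_1,\dots,e_l)$, where $Y\subset\Omega$ is a polytope, $e_i\in L$, and
$$B(e_i,v_j)\le0\qquad\text{for all }i,j. \tag{5}$$

Each $x\in\Omega$ can be written as
$$x=y+\sum_is_ie_i,\qquad y\in Y,\quad s\ge0,$$
and we choose the representation $(y,s)$ of least Euclidean norm. This choice is continuous in $x$. Indeed, by Hoffman's theorem [9], the nonempty solution sets of a system of linear inequalities with fixed matrix are Lipschitz in the right-hand side, for the Hausdorff distance. Their points of least norm therefore vary continuously.

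Choose $R>0$ so large that
$$B(y,v_j)+R\,B(e_i,v_j)\le0\quad\text{for all }y\in Y,\text{ whenever }B(e_i,v_j)<0. \tag{6}$$
For $x\in\Omega$ put
$$e=\sum_i(s_i-R)_+e_i,\qquad h=x-e=y+\sum_i\min(s_i,R)\,e_i.$$
Then $h$ is a bounded continuous map from $\Omega$ to $L$. For $x\in L$ put
$$\alpha_j=(B(x,v_j)-c)_+,\qquad\alpha=\sum_j\alpha_j,\qquad v=\sum_j\alpha_jv_j,\qquad\chi=(1-\alpha)_+,$$
and
$$z=\chi h+v,$$
where $\chi h$ means $0$ outside $\Omega$. The closed sets $\Omega$ and $\{x\in L\mid\alpha\ge1\}$ cover $L$, and $\chi$ vanishes on the second. Thus $z$ is a continuous map from $L$ to $L$.

Now let $p(x)=1$. We claim that
$$B(x,z)\ge\chi+\alpha\ge1,\qquad p(z)\le B(x,z)^2. \tag{7}$$
Put $\gamma=B(x,v)$. Then $\gamma\ge c\alpha$ and $p(v)\le c^2\alpha^2\le\gamma^2$. This proves (7) when $x\notin\Omega$.

Suppose $x\in\Omega$. By (5), $B(x,e)\le0$ and $p(e)\le0$. Therefore $\beta=B(x,h)=1-B(x,e)$ is at least $1$, and
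$$p(h)=2\beta-1+p(e)\le\beta^2.$$

Next we show that $B(e,v)=0$. If $s_i>R$ and $B(e_i,v_j)<0$, then (5) and (6) give $B(x,v_j)\le0$, so $\alpha_j=0$. Hence every term of
$$B(e,v)=\sum_{i,j}(s_i-R)_+\,\alpha_j\,B(e_i,v_j)$$
vanishes. It follows that $B(h,v)=\gamma\le\beta\gamma$, and so
$$p(z)=\chi^2p(h)+2\chi B(h,v)+p(v)\le(\chi\beta+\gamma)^2=B(x,z)^2.$$
Since also $\chi\beta+\gamma\ge\chi+\alpha$, the claim (7) is proved.

By (7), the map $\zeta(x)=z/B(x,z)$ is continuous on $S$ and satisfies (3). It is bounded, because $|z|$ is at most a constant times $\chi+\alpha$. Q.E.D.

## APPENDIX B
### Proof of Lemma 3

Let $P$ be the symmetric trilinear form with $P(x,x,x)=p(x)$, so that $x\cdot Dp(z)=P(z,z,x)$. Call a polyhedral cone *positive* if $P(x,y,z)\ge0$ for all $x,y,z$ in it.

We first reduce to forms with nonnegative coefficients. Simplicial partitions were used for this purpose by Bundfuss and Dür [2], for strictly copositive matrices. Here zeros must be allowed, so we give a full proof. The next lemma is only a tool, and we claim no priority for it.

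**Lemma 4:** If the cubic form $p$ is nonnegative on the polyhedral cone $L$, then $L$ is the union of a finite simplicial fan of positive cones.

**Proof:** Call a set *covered* if it is contained in a finite union of positive cones. It suffices to show that $L$ is covered. For then we cut $R^n$ by the coordinate hyperplanes and by the hyperplanes defining $L$ and the covering cones, and triangulate the resulting fan on $L$.

Suppose that $L$ is not covered. For orthonormal $e_1,\dots,e_m$ and $\delta>0$, let $N(e_1,\dots,e_m;\delta)$ consist of the vectors $\sum_{j\le m}s_je_j+y$ with
$$y\perp e_1,\dots,e_m,\qquad 0\le s_{j+1}\le\delta s_j\ \ (j<m),\qquad|y|\le\delta s_m.$$
For $m=0$ let this set be $R^n$. Call the sequence $e_1,\dots,e_m$ *bad* if $L\cap N(e_1,\dots,e_m;\delta)$ is not covered for any $\delta>0$. The empty sequence is bad.

A bad sequence with $m<n$ has a bad extension. If not, each unit vector $e\perp e_1,\dots,e_m$ has a number $\delta(e)>0$ for which $L\cap N(e_1,\dots,e_m,e;\delta(e))$ is covered. By compactness of the sphere, finitely many of the cones
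$$\{se+y'\mid y'\perp e_1,\dots,e_m,e,\ \ |y'|\le\delta(e)s\}$$
fill the orthogonal complement of $e_1,\dots,e_m$. Let $\delta$ be the least of the corresponding $\delta(e)$. Then $N(e_1,\dots,e_m;\delta)$ lies in the union of the corresponding sets $N(e_1,\dots,e_m,e;\delta(e))$, which contradicts badness.

So there is a bad basis $e_1,\dots,e_n$. Write $N(\delta)=N(e_1,\dots,e_n;\delta)$ and
$$N_m(\delta)=N(\delta)\cap\operatorname{span}(e_1,\dots,e_m).$$
If a linear function $\ell$ takes its first nonzero value on the basis at $e_j$, then $\ell(x)=s_j(\ell(e_j)+O(\delta))$ on $N(\delta)$. For small $\delta$, the inequality $\ell\ge0$ on $N(\delta)$ is therefore either automatic or equivalent to $s_j=\dots=s_n=0$. Hence there are $m$ and $\delta_0\in(0,1]$ such that
$$L\cap N(\delta)=N_m(\delta)\qquad\text{for all }\delta\le\delta_0.$$
We obtain a contradiction by showing that $N_m(\delta)$ is positive for small $\delta$.

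Put $P_{ijk}=P(e_i,e_j,e_k)$ for $i,j,k\le m$, and order componentwise the triples with $P_{ijk}\ne0$. We claim that $P_{ijk}>0$ for each minimal triple. By symmetry assume $i\le j\le k$. Let $a,b,c\in L$ be the sums $\sum_l\delta_0^{\,l}e_l$ taken over $l\le i$, $l\le j$, $l\le k$ respectively. By minimality $P(a,b,c)$ is a positive multiple of $P_{ijk}$, so it is enough to show that $P(a,b,c)\ge0$.

- If $i=j=k$, then $P(a,b,c)=p(a)\ge0$.
- If $i=j<k$, minimality gives $p(a)=0$. Thus $3P(a,a,c)=\lim_{s\to\infty}s^{-2}p(sa+c)\ge0$.
- If $i<j$, minimality gives $p(a)=P(a,a,b)=P(a,a,c)=0$. For $y=tb+c$ with $t\ge0$, we have $0\le p(sa+y)=3sP(a,y,y)+p(y)$ for all $s\ge0$, whence $P(a,y,y)\ge0$. If $j=k$, take $t=0$. If $j<k$, then also $P(a,b,b)=0$, so $2tP(a,b,c)+P(a,c,c)\ge0$; let $t\to\infty$.

This proves the claim. Now let $x,y,z\in N_m(\delta)$, and expand $P(x,y,z)=\sum P_{ijk}x_iy_jz_k$ in the basis. Each non-minimal triple $(i',j',k')$ lies above a minimal triple $(i,j,k)$, and then
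$$0\le x_{i'}y_{j'}z_{k'}\le\delta\,x_iy_jz_k.$$
For all sufficiently small $\delta$, independently of $x,y,z$, the minimal terms dominate and $P(x,y,z)\ge0$. Q.E.D.

We return to Lemma 3. Let $v_1,\dots,v_N$ generate the rays of the fan of Lemma 4. Each $x\in L$ has a unique expression $x=\sum\xi_i(x)v_i$ with $\xi(x)\ge0$ supported on the rays of a single cone, and $\xi$ is continuous.

Define a symmetric trilinear form on $R^N$ whose $(i,j,k)$ coefficient is $P(v_i,v_j,v_k)$ if these three vectors lie in a common cone of the fan, and $0$ otherwise. Its coefficients are nonnegative. On vectors supported in the support of $\xi(x)$, it agrees with $P$ under the map $\xi\mapsto\sum\xi_iv_i$.

It therefore suffices to treat the case where $L=R^N_+$ and all the coefficients $P_{ijk}$ are nonnegative, provided that we arrange
$$\zeta_k(x)=0\quad\text{whenever }x_k=0. \tag{8}$$
Here, and in the rest of this appendix, subscripts denote coordinates.

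We may assume $p\ne0$. Let $\mu$ be the least positive coefficient and let $M=\sum_{i,j,k}P_{ijk}$. Fix $R\ge1$ with
$$\mu R^2>1,\qquad3(R-1)\ge\frac{5M}{\mu^2R}. \tag{9}$$
For $x\in S$ define
$$y_i=\min(x_i,R),\qquad t=x-y,$$
$$E_k=\max\big(\{0\}\cup\{\min(t_i,t_j)\mid P_{ijk}>0\}\big),\qquad v_k=x_kE_k,\qquad z=y+v.$$
Thus we truncate the large coordinates, and compensate by raising certain small ones. The map $x\mapsto z$ is continuous, and $z_k=0$ whenever $x_k=0$.

Since $p(x)=1$, we have $\mu x_ix_jx_k\le1$ whenever $P_{ijk}>0$. The three coordinates in such a product cannot all exceed $R$, so $p(t)=0$. If $E_k>0$ is attained at $(i,j)$, then $x_i,x_j\ge R+E_k$, and hence $v_k\le E_k/\big(\mu(R+E_k)^2\big)$. In all cases, therefore,
$$v_k\le\frac{E_k}{\mu R^2},\qquad v_k\le\frac1{\mu R}\le R. \tag{10}$$
In particular $0\le z_k\le2R$.

We claim that
$$\Delta:=3P(z,z,x)-2p(z)-1\ge0. \tag{11}$$
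Expanding with $z=y+v$, $x=y+t$, $p(x)=1$ and $p(t)=0$ gives
$$\Delta=6P(y,t,v)+3P(t,v,v)-3P(t,t,y)-3P(y,v,v)-2p(v). \tag{12}$$
Put
$$G=\sum_{i,j,k:\ t_i>0,\ t_j>0}P_{ijk}(t_i+t_j)v_k .$$
We compare the terms of (12) with $G$.

First, $y_i=R$ whenever $t_i>0$. Hence
$$2P(y,t,v)=\sum_{i,j,k} P_{ijk}(y_it_j+t_iy_j)v_k\ge RG.$$

Second, if $P_{ijk}>0$, then $t_it_jy_k\le(t_i+t_j)\min(t_i,t_j)\,x_k\le(t_i+t_j)v_k$. Hence
$$P(t,t,y)\le G.$$

Third, let $\nu=\max_kv_k$. If $\nu>0$, choose $k$ with $v_k=\nu$ and a pair $(i,j)$ attaining $E_k$. The corresponding term of $G$, together with (10), shows that $G\ge\mu E_k\nu\ge\mu^2R^2\nu^2$. The inequality $G\ge\mu^2R^2\nu^2$ is trivial when $\nu=0$. Since $\nu\le R$,
$$3P(y,v,v)+2p(v)\le5MR\nu^2\le\frac{5M}{\mu^2R}\,G.$$

Finally $P(t,v,v)\ge0$. By (12) and (9),
$$\Delta\ge\Big(3R-3-\frac{5M}{\mu^2R}\Big)G\ge0,$$
which is (11).

Put $\beta=P(z,z,x)$. By (11) and the inequality of the arithmetic and geometric means,
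$$\beta\ge\frac{1+2p(z)}3\ge\max\Big(\frac13,\ p(z)^{2/3}\Big).$$
The map $\zeta(x)=z/\sqrt\beta$ is thus bounded and continuous, and it satisfies (8). Also $P(\zeta,\zeta,x)=1$ and $p(\zeta)=p(z)\beta^{-3/2}\le1$, which is (3). Q.E.D.

## APPENDIX C
### Proof of Theorem 3

The fixed point step below is that of Hartman and Stampacchia [8], a standard device in complementarity theory [7]. Tameness keeps all the approximations in one compact set.

Define
$$Z_k=\{z\in L_k\mid|z|\le\rho_k,\ p_k(z)\le1\},$$
$$W=\Big\{v+\sum_k\lambda_kDp_k(z_k)\ \Big|\ (v,\lambda)\in\Lambda,\ z_k\in Z_k\Big\}.$$
These sets are compact and contain $0$, and each is mapped into itself by multiplication by any number in $[0,1]$. We must find $w\in W$ with $w-u\in X^*$. Fix $\varepsilon>0$.

For $x\in X_u$ put
$$G_k(x)=\min\big(1,g_k(x)/\varepsilon\big)\;Dp_k\big(\zeta_k(x/g_k(x))\big)$$
if $g_k(x)>0$, and $G_k(x)=0$ otherwise. Since $\zeta_k$ is bounded, $G_k$ is continuous. By homogeneity of $Dp_k$, its values lie in $Dp_k(Z_k)$. By (3),
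$$x\cdot G_k(x)\ge\min\big(1,g_k(x)/\varepsilon\big)\,g_k(x)\ge g_k(x)-\varepsilon. \tag{13}$$

Let $\kappa$ bound the norm on $\Lambda$. Put $y(x)=(x,g_1(x),\dots,g_r(x))$, and let $m(x)=(v(x),\lambda(x))$ be the point of $\Lambda$ nearest to $y(x)/\varepsilon$. This is a continuous function of $x$. For every $m'\in\Lambda$, the projection inequality gives
$$y(x)\cdot(m'-m(x))\le\varepsilon\,m(x)\cdot(m'-m(x))\le\varepsilon\kappa^2.$$
Hence $y(x)\cdot m(x)\ge f(x)-\varepsilon\kappa^2$.

The map $F(x)=v(x)+\sum_k\lambda_k(x)G_k(x)$ is continuous from $X_u$ to $W$. By (13) and assumption (iii),
$$x\cdot F(x)\ge u\cdot x-\varepsilon(\kappa^2+r\kappa)\qquad\text{for all }x\in X_u. \tag{14}$$

Put $\tau(x)=\min(1,(u\cdot x)_+/\varepsilon)$, and define
$$V(x)=\tau(x)F(x)-u\quad\text{on }X_u,\qquad V(x)=-u\quad\text{on }X\setminus X_u.$$
Then $V$ is continuous on $X$, and $V(x)+u\in W$. With $c=1+\kappa^2+r\kappa$ we have
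$$x\cdot V(x)\ge-c\varepsilon\qquad\text{for all }x\in X. \tag{15}$$
On $X_u$ this follows from (14), because $(1-\tau(x))\,u\cdot x\le\varepsilon$. Outside $X_u$ we have $x\cdot V(x)=-u\cdot x>0$.

Let $X_1=\{x\in X\mid|x|\le1\}$, and let $\Pi$ be the nearest-point projection onto this compact convex set. By Brouwer's theorem, the map $x\mapsto\Pi(x-V(x))$ has a fixed point $x_\varepsilon\in X_1$. The projection inequality and (15) give
$$x\cdot V(x_\varepsilon)\ge x_\varepsilon\cdot V(x_\varepsilon)\ge-c\varepsilon\qquad\text{for all }x\in X_1.$$
Neither $W$ nor $c$ depends on $\varepsilon$. Let $w\in W$ be a limit point of $V(x_\varepsilon)+u$ as $\varepsilon\downarrow0$. Then $x\cdot(w-u)\ge0$ for all $x\in X_1$, and hence for all $x\in X$. Q.E.D.
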